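# Empty intervals in the crossover from Poisson to Gaussian level statistics: a sharp critical length and a plateau

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the probability that an interval of $L$ mean level spacings contains no level of a diagonal matrix with independent, uniformly distributed entries, perturbed by a GOE, GUE or GSE matrix of strength $\lambda$. We determine its logarithm to leading order for $\lambda\to\infty$, matrix dimension $N\gg\lambda^2$, and $\log\lambda\le L=O(\lambda^2)$. There is a first-order transition at $L_c\approx1.52\,\lambda$, with the same constant in all three classes. Beyond $L_c$ the logarithm stays at $-\Gamma/2$ until $L$ is comparable with the spreading width $\Gamma\propto\lambda^2$. Both crossover functions are given in terms of Bessel functions. For $\Gamma$ of order $\log N$, we deduce that the largest spacing in the central half of the spectrum drops from order $\log N$ to order $\sqrt{\log N}$ as $\Gamma/\log N$ passes $2$.

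## I. Introduction

A regular spectrum with a chaotic admixture looks chaotic over short distances and regular over long ones. Guhr and Müller-Groeling [1] looked for the length $L_c$ separating these behaviors. They defined it by an inflection point of the number variance and found $L_c\approx1.3\lambda$ for a small transition parameter $\lambda$. For large $\lambda$ they again found a length proportional to $\lambda$, although the spreading width $\Gamma$ grows like $\lambda^2$. Both scales were then analyzed in the two-level correlations [2,3], and fluctuations of $\Gamma$ were recognized as playing a role [2]. Rigorous results on mesoscopic fluctuations are given in Ref. [4]. In the two-level function, each scale marks a smooth crossover.

We ask whether some spectral observable is actually singular at a length of order $\lambda$, and what it does between the two scales. The probability of an empty interval answers both questions.

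For the Gaussian ensembles, the logarithm of this probability behaves like $-\beta\pi^2L^2/16$, as predicted by Dyson [5] and proved for all $\beta$ by Valkó and Virág [6]. Universality theorems for deformed ensembles [7] concern fixed $L$ and do not resolve such small probabilities. The closest work on the present model is the replica calculation of the counting statistics for $L$ of order $\Gamma$ [8,9]. Our function $\Psi$ below should be the zero-count endpoint of the rate function of Ref. [9], although we have not compared the formulas. At the spectral edge, Wang and Yang [10] studied a related competition between two sources of randomness, in a logarithmic window. The largest bulk spacing is known for the GUE [11] and for other unitary-invariant ensembles [12]. We are not aware of earlier work on the transition, the plateau or the threshold found here.

The mechanism is as follows. To push the levels out of an interval against their repulsion costs an amount of order $L^2$ in the exponent. To thin out the regular spectrum over a whole spreading width costs an amount of order $\lambda^2$, and a finite amount of this order already makes the perturbed density vanish at a point. The two mechanisms compete when $L$ is of order $\lambda$.

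We state the results in Sec. II. In Sec. III we prove Dyson's law on mesoscopic scales for a fixed regular spectrum. In Sec. IV we average over that spectrum. Section V treats the largest spacing, and Sec. VI contains a discussion.

## II. Model, Results and Method

We define the ensemble in Sec. II A, state the theorems in Sec. II B, and collect two tools in Sec. II C.

### A. Ensemble and scales

Let $H=H^{(0)}+V$. The matrix $H^{(0)}$ is diagonal, with independent entries $h_1,\dots,h_N$ uniform on $[-N/2,N/2]$, so that the mean spacing is one. The independent matrix $V$ is real symmetric, Hermitean or quaternion self-dual ($\beta=1,2,4$), with density proportional to $\exp(-\operatorname{tr}V^2/\lambda^2)$. Kramers doublets are counted once. For $\beta=2$, $\lambda$ is the parameter of Ref. [1]. We put

$$t=\beta\lambda^2/4,\qquad \Gamma=2\pi t .$$

Thus $t$ is the variance of an off-diagonal element, and $\Gamma$ is the golden rule width. Let $E(L)$ be the probability that $H$ has no level in $(-L/2,L/2)$.

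The regular spectrum enters through

$$\nu_t=\frac1t\sum_j\delta_{h_j/t},\qquad M_t(z)=\int\frac{d\nu_t(s)}{s-z}=\sum_j\frac1{h_j-tz}.$$

We use the following facts from Biane [13]. For $z$ in the upper half plane $\mathbb C_+$, the equation $\omega-M_t(\omega)=z$ has a unique solution $\omega_t(z)\in\mathbb C_+$. It extends continuously to real $z$, still solves the equation there, and satisfies

$$\int|s-\omega_t(z)|^{-2}\,d\nu_t(s)\le1. \tag{2.1}$$

With $y_t=\operatorname{Im}\omega_t(0)$, the number $y_t/\pi$ is the self-consistent level density at the origin.

### B. Results

In terms of modified Bessel functions, define

$$y(u)=\pi e^{-u}I_0(u),\qquad J(u)=2\pi^2u\,e^{-2u}I_0(u)I_1(u),\qquad h(u)=u\Big(1-\frac{I_1(u)}{I_0(u)}\Big),$$

$$\Phi(\ell)=\inf_{u>0}\Big[\frac{\ell^2}4\,y(u)^2+J(u)\Big],\qquad \Psi(\kappa)=\inf_{v>0}\;v e^vK_1(v)\big[\kappa+2e^vK_0(v)\big].$$

We show in Sec. IV D that the equation

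$$\pi u\,e^{-2u}I_0(u)\big[I_0(u)+I_1(u)\big]=1 \tag{2.2}$$

has a unique positive root $u_c$. Put $\ell_c=2\sqrt{h(u_c)}$. Numerically, $u_c\approx1.13$, $\ell_c\approx1.52$ and $y(u_c)/\pi\approx0.43$.

**Theorem 1.** *Let $\lambda\to\infty$, $N/\lambda^2\to\infty$ and $L\ge\log\lambda$. Then $-\log E(L)$ is asymptotically equivalent to*

| | | |
|---|---|---|
| (a) | $\beta\pi^2L^2/16$ | *if* $L/\lambda\to0$, |
| (b) | $t\,\Phi(\ell)$ | *if* $L/\lambda\to\ell\in(0,\infty)$, |
| (c) | $\pi t=\Gamma/2$ | *if* $\lambda\ll L\ll\lambda^2$, |
| (d) | $t\,\Psi(\kappa)$ | *if* $L/t\to\kappa\in(0,\infty)$. |

*The function $\Phi$ increases strictly on $[0,\ell_c]$, has positive left derivative at $\ell_c$, and equals $\pi$ on $[\ell_c,\infty)$. The function $\Psi$ is continuous and strictly increasing, with $\Psi(0+)=\pi$ and $\Psi(\kappa)/\kappa\to1$ as $\kappa\to\infty$.*

*In case (b), conditionally on the interval being empty, $y_t$ converges in probability. For $\ell<\ell_c$ the limit is $y(u)$, where $u<u_c$ solves $h(u)=\ell^2/4$. For $\ell>\ell_c$ the limit is $0$.*

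The conditional density therefore falls continuously from $1$ to about $0.43$, and then jumps to zero at $L_c=\ell_c\lambda$.

Let $G_N$ be the length of the longest subinterval of $[-N/4,N/4]$ that contains no level.

**Theorem 2.** *Let $N\to\infty$ and $t/\log N\to\theta\in(0,\infty)$. Then, in probability,*

$$G_N/t\to\Psi^{-1}(1/\theta)\quad\text{if }\theta<1/\pi,\qquad G_N/\lambda\to\Phi^{-1}(1/\theta)\quad\text{if }\theta>1/\pi .$$

Both theorems rest on a result for a fixed regular spectrum.

**Theorem 3.** *Let $t\to\infty$, and let $H^{(0)}$ run through deterministic diagonal matrices of any dimensions, with distinct entries. Suppose that $M_t\to M$ locally uniformly in $\mathbb C_+$, that $M$ is not the identity map, and that $M(\mu)=\mu$ for some $\mu=b+iy$ with $y>0$. If $\log\lambda\le L=o(t)$, then*

$$\log\mathbb P\big(\text{no level in }(-L/2,L/2)\big)\sim-\beta y^2L^2/16 .$$

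### C. Level motion and changes of variables

In this subsection $H^{(0)}$ is fixed. The levels of $H$ are distributed as the positions at time $\tau=t$ of Dyson's Brownian motion [5],

$$dx_i=\sqrt{2/\beta}\,dB_i+\sum_{j\ne i}\frac{d\tau}{x_i-x_j},\qquad x_i(0)=h_i .$$

Put $m_\tau(z)=\sum_i(x_i-z)^{-1}$ and $m=m_t$. Following Ref. [14], we use the characteristics $\dot z_\tau=-m_\tau(z_\tau)$. Write $S_k=\sum_i(x_i-z_\tau)^{-k}$ and $\beta'=2/\beta-1$, so that $|\beta'|\le1$. Itô's formula gives

$$\begin{aligned}dS_1&=dX_1+\beta'S_3\,d\tau,\\ dS_2&=dX_2+(S_2^2+3\beta'S_4)\,d\tau,\\ dS_4&=dX_4+(4S_2S_4+2S_3^2+10\beta'S_6)\,d\tau,\end{aligned} \tag{2.3}$$

where $dX_k=-k\sqrt{2/\beta}\sum_i(x_i-z_\tau)^{-k-1}dB_i$.

The second tool is a change of variables in the joint density, in the spirit of Johansson [15]. That density is

$$\prod_{i<j}|x_i-x_j|^\beta\,\exp\Big[\frac\beta2\Big(F(x)-\frac{|x|^2}{2t}\Big)\Big],$$

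where $e^{\beta F/2}$ is proportional to the group average of $\exp(2\operatorname{tr}UXU^\dagger H^{(0)}/\lambda^2)$, with $X=\operatorname{diag}(x)$. We never evaluate this average. We use only that $F$ is symmetric and, as the logarithm of a Laplace transform, convex. These properties imply

$$(x_i-x_j)(\partial_iF-\partial_jF)\ge0. \tag{2.4}$$

Define the effective force $f_i=x_i/t-\partial_iF$. Write $g[s,s']=(g(s)-g(s'))/(s-s')$, with $g[s,s]=g'(s)$.

Let $T(x)=x+\zeta(x)$ be strictly increasing and smooth on each interval of its domain, and apply it to every level. Convexity gives $F(x+\zeta)-F(x)\ge\zeta\cdot\nabla F(x)$. Hence, for any set $B$ of spectra lying in the domain of $T$,

$$\mathbb P(TB)\ge\mathbb E\big[1_B\,e^{\beta\mathcal A_T/2}\big], \tag{2.5}$$

where

$$\mathcal A_T=\sum_{i,j}\log T[x_i,x_j]+\beta'\sum_i\log T'(x_i)-\sum_if_i\zeta(x_i)-\frac1{2t}\sum_i\zeta(x_i)^2 .$$

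## III. Fixed Regular Spectrum

We prove Theorem 3 by showing that the density is flat (Sec. III A), that the effective force is constant (Sec. III B), and then opening and closing a gap (Sec. III C).

Put $\rho=y/\pi$ and $\langle s\rangle=\sqrt{1+s^2}$. The length $a$ will be a fixed multiple of $L$, so that $a^2\gg\log t$ and $a\ll t$. We call an event *negligible* if its probability is $O(e^{-Ca^2})$ for every $C$.

### A. Level density

**Lemma 1.** *For every $\varepsilon>0$ there are $\delta,c,C>0$ such that, for $1\ll\eta\ll t$,*

$$\mathbb P\big(|m(z)-\mu|>\varepsilon\text{ for some }z\text{ with }|z|\le\delta t,\ \operatorname{Im}z>\eta\big)\le Ct^4e^{-c\eta^2}.$$

*Proof.* Put $Z(w)=w-M(w)$. Choose a closed disc $D\subset\mathbb C_+$ about $\mu$ on which $|M-\mu|<\varepsilon/2$, and choose $\delta<\varepsilon/2$ with $|Z|\ge3\delta$ on $\partial D$.

Start a characteristic in $tD$, and stop it at time $t$ or at height $\eta/2$, whichever comes first. Since $d\operatorname{Im}z=-\operatorname{Im}z\sum_i|x_i-z|^{-2}d\tau$, the quadratic variation of $X_1$ is at most $4/\eta^2$, and the drift of $S_1$ totals at most $2/\eta$. Thus $S_1$ stays within $\delta/2$ of its initial value, except with probability $4e^{-c\eta^2}$. Impose this on a grid in $tD$ of mesh $1/t$, which has $O(t^4)$ points.

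For two characteristics, $|z-z'|(\operatorname{Im}z\operatorname{Im}z')^{1/2}$ is nonincreasing. This follows from

$$\frac{2}{|x_i-z||x_i-z'|}\le\frac1{|x_i-z|^2}+\frac1{|x_i-z'|^2}.$$

So every characteristic from $tD$ stays within $O(1/\eta)$ of a grid characteristic until it reaches height $\eta$. The two values of $m_\tau$ then differ by $O(\eta^{-2})$.

Let $\tau_w\le t$ be the time at which the characteristic from $tw$ reaches height $\eta$, or $t$ if it does not. We have shown that $|m_\tau(z_\tau)-M(w)|\le\delta$ for all $w\in D$ and $\tau\le\tau_w$. The map

$$\hat Z(w)=\big[z_{\tau_w}-(t-\tau_w)M(w)\big]/t$$

is continuous and satisfies $|\hat Z-Z|\le\delta$. Since $Z(\mu)=0$, the winding number shows that every $z$ with $|z|\le\delta t$ equals $t\hat Z(w)$ for some $w\in D$. If $\operatorname{Im}z>\eta$, then $\tau_w=t$. Hence $z=z_t$ and $|m(z)-\mu|\le\delta+\varepsilon/2$. ∎

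Call a sequence of spectra *flat at scale $r$* if $m(rz)\to\mu$ locally uniformly. Apply Lemma 1 with $\varepsilon$ and $\eta/r$ tending to zero slowly. For any given scale $a\ll r\ll t$, flatness then holds uniformly outside a negligible event. For $r=a$, it holds with probability tending to one.

Put $\pi_r=r^{-1}\sum_i\delta_{x_i/r}$ and $\sigma(s)=s/(1+s^2)$. By the continuity theorem for Stieltjes transforms, flatness implies

$$\langle s\rangle^{-2}d\pi_r\to\rho\langle s\rangle^{-2}ds\quad\text{weakly},\qquad\int\sigma\,d\pi_r\to b. \tag{3.1}$$

No mass escapes to infinity, because the total mass is $\operatorname{Im}m(ir)\to y$.

**Lemma 2.** *Let $g=\gamma\sigma+\phi$, where $\phi\in C^1$ and $\|\phi\|=\sup(\langle s\rangle^3|\phi|+\langle s\rangle^4|\phi'|)<\infty$. Then $|g[s,s']|\le C(|\gamma|+\|\phi\|)/\langle s\rangle\langle s'\rangle$. For spectra flat at scale $r$,*

$$\int g\,d\pi_r\to\gamma b+\rho\int\phi\,ds,\qquad\iint g[s,s']\,d\pi_rd\pi_r\to-\gamma\operatorname{Re}\mu^2-2b\rho\int\phi\,ds .$$

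*The same holds if $\phi$ is replaced by a sequence converging in this norm.*

*Proof.* Any function $\psi$ with $|\psi|\le C/\langle s\rangle$ and $|\psi'|\le C/\langle s\rangle^2$ satisfies $|\psi[s,s']|\le C'/\langle s\rangle\langle s'\rangle$. To see this, distinguish whether $|s-s'|$ exceeds $\frac12\max(\langle s\rangle,\langle s'\rangle)$.

The first limit follows from (3.1). The contribution of $\sigma$ to the second is exactly $-\gamma\operatorname{Re}m(ir)^2$. For that of $\phi$, put $\psi=(1+s^2)\phi$ and use the identity

$$\phi[s,s']+\phi(s)\sigma(s')+\sigma(s)\phi(s')=\frac{(1+ss')\,\psi[s,s']}{(1+s^2)(1+s'^2)} .$$

The numerator is bounded and continuous, so (3.1) applies to the right side. Its Lebesgue integral vanishes, because the left side integrates over $[-S,S]^2$ to

$$2\int_{-S}^S\phi(s)\log\frac{S+s}{S-s}\,ds\to0 .$$

Finally, all the integrals are bounded by $C(|\gamma|+\|\phi\|)$, which gives the last assertion. ∎

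### B. Effective force

**Lemma 3.** *Let $R=\sqrt{at}$. There is a sequence $\varepsilon_t\to0$ such that, outside a negligible event, $|f_i+2b|\le\varepsilon_t$ whenever $|x_i|\le R$.*

*Proof.* Let $\phi\ge0$ be smooth, supported in $[1,2]$, with integral one. For a small fixed $\varepsilon$, take $T_\pm(x)=x\pm\varepsilon R\phi(x/R)$. For spectra flat at scale $R$, Lemma 2 gives

$$\mathcal A_{T_\pm}=\mp\varepsilon R^2\Big(2b\rho+\frac1R\sum_if_i\,\phi(x_i/R)\Big)+O(\varepsilon^2R^2)+o(R^2).$$

Here the second and fourth terms of $\mathcal A_T$ are $O(R)$ and $O(R^3/t)$.

By (2.5), the event $\mathcal A_{T_\pm}>\varepsilon^2R^2$ has probability at most $e^{-\beta\varepsilon^2R^2/2}$ and is negligible. Using both signs, we find that a weighted average of the $f_i$ with $x_i\in[R,2R]$ equals $-2b+O(\varepsilon)$. The same holds on $[-2R,-R]$.

By (2.4), $f_i-x_i/t$ is nonincreasing in $x_i$. Since $R/t\to0$, every $f_i$ with $|x_i|\le R$ lies between the two averages, up to $o(1)$. Now let $\varepsilon\to0$ slowly. ∎

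### C. Opening and closing a gap

**Lemma 4.** *Let $\xi$ be an odd function on $\Lambda=\mathbb R\setminus\{0\}$ or on $\Lambda=\{|s|\ge s_0\}$. Suppose that $\xi$ is smooth, that $\xi$ and $\xi'$ are bounded, and that $\xi$ is analytic at infinity with $\xi(s)=\gamma/s+O(s^{-3})$. Suppose also that*

$$1+\xi[s,s']>0,\qquad\Big|\frac1{1+\xi[s,s']}-1\Big|\le\frac C{\langle s\rangle\langle s'\rangle}. \tag{3.2}$$

*Then there are a scale $a\ll W\ll t$ and an increasing map $T$ on $a\Lambda$, equal to $x+a\xi(x/a)$ for $|x|\le W/2$ and to $x$ for $|x|\ge W$, with the following property. Outside a negligible event, every spectrum contained in $a\Lambda$ satisfies, with $s_i=x_i/a$,*

$$\mathcal A_T=\sum_{i,j}\log\big(1+\xi[s_i,s_j]\big)+2ab\sum_i\xi(s_i)-\gamma|\mu|^2a^2+o(a^2). \tag{3.3}$$

*Proof.* Put $W=Ka$, where $K\to\infty$ so slowly that $K\varepsilon_t\to0$, $K=o(a)$ and $W\le R$. We may assume flatness at scale $W$. Let $\chi$ be smooth and even, equal to $0$ on $[-\frac12,\frac12]$ and to $1$ outside $[-1,1]$. Define

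$$g(s)=K\xi(Ks)\chi(s),\qquad T(x)=x+a\xi(x/a)-\frac{a^2}W\,g(x/W).$$

The function $g-\gamma\sigma$ is odd and converges in the norm of Lemma 2. Hence

$$\frac{a^2}W\sum_ig(x_i/W)=a^2\big(\gamma b+o(1)\big),\qquad \frac1{K^2}\sum_{i,j}g\Big[\frac{x_i}W,\frac{x_j}W\Big]=-a^2\big(\gamma\operatorname{Re}\mu^2+o(1)\big).$$

We have $T[x_i,x_j]=1+\xi[s_i,s_j]-K^{-2}g[x_i/W,x_j/W]$, which is positive for large $K$. Replace its logarithm by $\log(1+\xi[s_i,s_j])-K^{-2}g[x_i/W,x_j/W]$. By (3.2), the total error is at most

$$Ca^2\Big(\int\frac{d\pi_W(s)}{\langle s\rangle\langle Ks\rangle}\Big)^2+\frac{Ca^2}{K^2}.$$

This is $o(a^2)$ by (3.1), since the limiting measure has no atom at the origin.

Only $O(W)$ levels move, each by $O(a)$, and $\log T'$ is bounded. The second and fourth terms of $\mathcal A_T$ are therefore $O(W)+O(Wa^2/t)=o(a^2)$. By Lemma 3, replacing $f_i$ by $-2b$ in the third term costs $O(\varepsilon_tKa^2)=o(a^2)$. Collecting the terms, and using $\operatorname{Re}\mu^2-2b^2=-|\mu|^2$, gives (3.3). ∎

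We apply the lemma to the substitutions $x^2\mapsto x^2\mp a^2$, which relate a constant density to Dyson's equilibrium density around a hole. Fix $\vartheta\in(\frac12,1)$, and abbreviate $q=q(s)$, $q'=q(s')$, $q_i=q(s_i)$.

*Upper bound in Theorem 3.* Take

$$a=\vartheta L/2,\qquad\Lambda=\{|s|\ge1/\vartheta\},\qquad q(s)=s-\operatorname{sgn}(s)\sqrt{s^2-1},\qquad\xi=-q .$$

Then $\gamma=-\frac12$ and $1+\xi[s,s']=(1+qq')/(1-qq')$, so (3.2) holds. With $Q=\sum_iq_i$,

$$\sum_{i,j}\log\frac{1+q_iq_j}{1-q_iq_j}=2\sum_{k\text{ odd}}\frac1k\Big(\sum_iq_i^k\Big)^2\ge2Q^2 .$$

Equation (3.3) now contains a complete square:

$$\mathcal A_T\ge2\Big(Q-\frac{ab}2\Big)^2+\frac{a^2y^2}2-o(a^2).$$

Let $B$ be the event that the interval is empty, minus the negligible event. Since $\mathbb P(TB)\le1$, Eq. (2.5) gives $\mathbb P(B)\le\exp(-\beta\vartheta^2y^2L^2/16+o(L^2))$. Let $\vartheta\to1$.

*Lower bound in Theorem 3.* Take

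$$a=L/2\vartheta,\qquad\Lambda=\mathbb R\setminus\{0\},\qquad q(s)=\operatorname{sgn}(s)\sqrt{s^2+1}-s,\qquad\xi=\vartheta q .$$

Then $\gamma=\vartheta/2$, and the range of $T$ omits $(-L/2,L/2)$. With $p=qq'\in(-1,1)$,

$$1+\xi[s,s']=\frac{1-(2\vartheta-1)p}{1+p},$$

so (3.2) holds. Let $k(p)$ be the odd function that equals the logarithm of this expression for $p\ge0$. It is a lower bound for that logarithm when $p<0$, because $1-(2\vartheta-1)^2p^2\ge1-p^2$. Moreover, $k(p)=-2\vartheta p+O(p^2)$.

With probability tending to one, the spectrum is flat at scale $a$. The functions $q-\sigma/2$ and $k(qq')+2\vartheta qq'$ are odd in $s$ and almost everywhere continuous. They are bounded by $C\langle s\rangle^{-2}$ and $C\langle s\rangle^{-2}\langle s'\rangle^{-2}$, respectively. Hence (3.1) gives

$$\int q\,d\pi_a\to b/2,\qquad\iint k(qq')\,d\pi_ad\pi_a\to-\vartheta b^2/2 .$$

The terms containing $b$ cancel in (3.3), leaving $\mathcal A_T\ge-\vartheta a^2y^2/2-o(a^2)$. By (2.5), there is an event $\Omega$ with $\mathbb P(\Omega)\to1$ such that

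$$\mathbb P(TB)\ge\exp\Big(-\frac{\beta y^2L^2}{16\vartheta}-o(L^2)\Big)\,\mathbb P(B)\qquad\text{for all }B\subset\Omega. \tag{3.4}$$

Taking $B=\Omega$ and $\vartheta\to1$ completes the proof. ∎

## IV. The Two Scales

We now average over $H^{(0)}$. After estimating the cost of thinning out the regular spectrum in Sec. IV A, we treat the scales $\lambda$ and $\lambda^2$ in Secs. IV B and IV C. The rate functions are analyzed in Sec. IV D. All upper bounds hold uniformly when the origin is moved to any energy in $[-N/4,N/4]$.

### A. Cost of a depleted regular spectrum

Fix a large constant $A$, and call $H^{(0)}$ *tame* if $|M_t(iA)|\le11$. The variables $Y_j=At/(h_j-iAt)$ are independent, have modulus at most one, and sum to $At\,M_t(iA)$. Both $\sum\mathbb E|Y_j|^2$ and the real and imaginary parts of $\sum\mathbb EY_j$ are at most $\pi At$ in modulus. The inequality $e^x\le1+x+x^2$ for $|x|\le1$ therefore gives

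$$\mathbb P(H^{(0)}\text{ is not tame})\le3e^{-At}.$$

We take $A$ larger than all the rates under consideration, and discard this event.

The tame functions $M_t$ form a normal family, and no limit is the identity map. For real $x$ with $|x|+11\le A/4$, the Cauchy–Schwarz inequality and (2.1) give, with $\omega=\omega_t(x)$,

$$|M_t(\omega)-M_t(iA)|\le\tfrac12|\omega-iA| .$$

Hence $|\omega_t(x)|\le3A/2$. By passing to subsequences, Theorem 3 yields

$$\mathbb P\big(\text{no level in }(-L/2,L/2)\mid H^{(0)}\big)\le\exp\big(-\beta y^2L^2/16+o(L^2)\big), \tag{4.1}$$

uniformly over tame $H^{(0)}$ with $y_t\ge y$. Here $y>0$ is fixed and $\log\lambda\le L=o(t)$.

For $\varphi\ge0$ with $\int(1-e^{-\varphi})ds<\infty$, Markov's inequality and $(1-x/N)^N\le e^{-x}$ give

$$\mathbb P\Big(\int\varphi\,d\nu_t\le x\Big)\le\exp\Big(-t\Big[\int(1-e^{-\varphi})\,ds-x-o(1)\Big]\Big). \tag{4.2}$$

For lower bounds we use an even profile $n$ with $0\le n\le1$ and $1-n=O(s^{-2})$. Put

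$$\mathcal J(n)=\int(n\log n-n+1)\,ds,\qquad M^n(z)=z\int\frac{n(s)\,ds}{s^2-z^2}.$$

**Lemma 5.** *There are events of probability at least $e^{-t\mathcal J(n)-o(t)}$ on which $M_t\to M^n$ uniformly on compact subsets of $\mathbb C_+$, and on which no $h_j/t$ lies in $\{n=0\}$. For $n\equiv1$, their probability tends to one.*

*Proof.* Draw the $h_j$ instead from the density proportional to $n(h/t)$. Then $M_t(z)$ has mean $M^n(z)+o(1)$ and variance $O(1/t)$. Convergence at countably many points implies locally uniform convergence, by Vitali's theorem. The logarithm of the likelihood ratio has mean $t\mathcal J(n)+o(t)$ and variance $O(t)$. Apply Chebyshev's inequality and change the measure back. ∎

### B. Lengths up to order $\lambda$

For $u>0$, put $y=y(u)$, $c=2uy^2$, $\varphi(s)=c/(s^2+y^2)$ and $n=e^{-\varphi}$. The substitution $s=y\tan(\alpha/2)$, followed by an integration with respect to $c$ at fixed $y$, gives

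$$\int\frac{n\,ds}{s^2+y^2}=\frac\pi y\,e^{-u}I_0(u)=1,\qquad\int(1-n)\,ds=2\pi y\,ue^{-u}\big[I_0(u)+I_1(u)\big].$$

Consequently,

$$M^n(iy)=iy,\qquad\mathcal J(n)=\int(1-n)\,ds-c=J(u). \tag{4.3}$$

Lemma 5 and Theorem 3 now give the lower bound on $E(L)$ in case (b), since $\beta y^2L^2/16\sim t\ell^2y^2/4$. The profile $n\equiv1$, for which $\mu=i\pi$, gives the lower bound in case (a).

Conversely, suppose that $H^{(0)}$ is tame and $y_t\le y(u)$. By (2.1), $\int\varphi(s-p)\,d\nu_t\le c$ at the bounded point $p=\operatorname{Re}\omega_t(0)$. Moving $p$ to a fine finite grid changes the integral by a factor arbitrarily close to one. Equations (4.2) and (4.3) give

$$\mathbb P\big(\text{tame},\ y_t\le y(u)\big)\le e^{-tJ(u)+o(t)}. \tag{4.4}$$

The function $y(u)$ decreases from $\pi$ to $0$, and $J(u)$ increases from $0$ to $\pi$; see Sec. IV D.

In case (a) we have $t\gg L^2$. So (4.4) disposes of the event $y_t\le\pi-\varepsilon$, and (4.1) gives the upper bound.

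In case (b), choose $0=u_0<u_1<\dots<u_k$. By (4.1) and (4.4), the range $y(u_{j+1})<y_t\le y(u_j)$ contributes at most

$$\exp\big(-t\big[J(u_j)+\ell^2y(u_{j+1})^2/4-o(1)\big]\big).$$

The two remaining ranges, $y_t>\pi$ and $y_t\le y(u_k)$, have rates at least $\ell^2\pi^2/4$ and $J(u_k)$. Refining the partition and letting $u_k\to\infty$ proves (b).

The same estimates show that, given the empty interval, $y_t$ concentrates on the values $y(u)$ at the minimizers $u\in[0,\infty]$ in the definition of $\Phi$.

### C. Lengths of order $\lambda^2$

For $v>0$, put $d=\kappa/2+e^vK_0(v)$ and $c=2vd^2$. Let $n(s)=\exp(-c/(s^2-d^2))$ for $|s|>d$, and $n(s)=0$ otherwise. The substitution $s=d\coth(\alpha/2)$, followed by an integration with respect to $c$, gives

$$\int\frac{n\,ds}{s^2-d^2}=\frac{e^vK_0(v)}d=1-\frac\kappa{2d},\qquad\int(1-n)\,ds=2d\,ve^v\big[K_0(v)+K_1(v)\big].$$

Therefore

$$\mathcal J(n)=\int(1-n)\,ds-c\Big(1-\frac\kappa{2d}\Big)=ve^vK_1(v)\big[\kappa+2e^vK_0(v)\big]. \tag{4.5}$$

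*Lower bound in case (d).* Fix $H^{(0)}$ in the event of Lemma 5, and write $M=M^n$. Since $M_t$ has no poles in $(-d,d)$, it converges there with all its derivatives. The odd function $w-M(w)$ tends to $\kappa/2$ as $w\to d$. For each $\varepsilon>0$ we can therefore find $w\in(0,d)$ with $w-M(w)>\kappa/2-\varepsilon$ and $M'(w)<1$.

Follow the real characteristic from $tw$. Stop it when $tS_2$ reaches a constant $C_0>M'(w)/(1-M'(w))$. Until then it stays away from all levels.

Since $S_3^2\le S_2S_4$ and $S_6\le S_2S_4$, the drift of $S_4$ in (2.3) is at most $16C_0S_4/t$. Initially $S_4=O(t^{-3})$, so $\mathbb ES_4=O(t^{-3})$ for the stopped process. The expected quadratic variations of $X_1$ and $tX_2$ are then $O(t^{-2})$ and $O(t^{-1})$. Also $|S_3|\le S_2^{3/2}$. Hence, uniformly in time and in probability,

$$S_1=M(w)+o(1),\qquad tS_2=M'(w)+\frac1t\int_0^\tau(tS_2)^2\,d\tau'+o(1).$$

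By Gronwall's inequality, $tS_2\le M'(w)/(1-M'(w))+o(1)$. So, with probability tending to one, the characteristic is not stopped, meets no level, and ends at $t(w-M(w)+o(1))$.

The same holds for $-w$. No level lies between the two characteristics initially, so none does at time $t$. Thus

$$\mathbb P\big(\text{no level in }|x|<(\kappa/2-2\varepsilon)t\ \big|\ H^{(0)}\big)\to1. \tag{4.6}$$

Lemma 5, Eq. (4.5) and the continuity of $\Psi$ give the lower bound.

*Upper bound in case (d).* By continuity of $\Psi$, it suffices to obtain the rate $\Psi(\kappa)$ for a fixed $\kappa<\lim L/t$.

Suppose that $\operatorname{Im}\omega_t(x)\ge\varepsilon$ for some $|x|\le\kappa/2$. Apply Theorem 3 to an interval of length $t^{3/4}$ about $tx$. It shows that the conditional probability of the gap is at most $e^{-t^{5/4}}$ for large $t$. We may therefore restrict attention to tame $H^{(0)}$ with

$$\operatorname{Im}\omega_t(x)\le\delta_t\quad\text{for all }|x|\le\kappa/2, \tag{4.7}$$

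where $\delta_t\to0$ slowly.

Take any sequence of such matrices. Pass to a subsequence along which $\nu_t\to\nu$ vaguely and $\omega_\pm=\omega_t(\pm\kappa/2)\to s_0\pm d$. The equation for $\omega_t$ gives

$$\kappa=(\omega_+-\omega_-)(1-Y),\qquad Y=\int\frac{d\nu_t(s)}{(s-\omega_+)(s-\omega_-)} .$$

By (2.1), $|Y|\le1$. Hence $d>0$ and $Y\to1-\kappa/2d$.

Every $p$ between $\operatorname{Re}\omega_-$ and $\operatorname{Re}\omega_+$ equals $\operatorname{Re}\omega_t(x)$ for some $|x|\le\kappa/2$. So (2.1) and (4.7) give $\nu_t([p-\delta_t,p+\delta_t])\le2\delta_t^2$. The $\delta_t$-neighborhood of this range of $p$ thus has mass $O(\delta_t)$. By partial fractions and Cauchy–Schwarz, it contributes $O(\sqrt{\delta_t})$ to $Y$. Outside the neighborhood, the integrand of $Y$ has nonnegative real part. It follows that

$$\nu\big((s_0-d,s_0+d)\big)=0,\qquad\int_{|s-s_0|>d}\frac{d\nu(s)}{(s-s_0)^2-d^2}\le1-\frac\kappa{2d}. \tag{4.8}$$

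In particular, $d\ge\kappa/2$. If $d>\kappa/2$, choose $v$ with $e^vK_0(v)=d-\kappa/2$. Approximate $-\log n(s-s_0)$ from below by continuous, compactly supported functions $\varphi\ge0$ that vanish near $s_0\pm d$. By (4.5) and (4.8), for any $\varepsilon>0$ one of them satisfies

$$\int(1-e^{-\varphi})\,ds-\int\varphi\,d\nu>\Psi(\kappa)-\varepsilon .$$

If $d=\kappa/2$, the same is achieved by taking $c$ large.

This inequality defines a vague neighborhood of $\nu$. By (4.2), the probability that $\nu_t$ lies in it is at most $e^{-t(\Psi(\kappa)-\varepsilon)+o(t)}$. The possible limits $\nu$ form a compact set, so finitely many such neighborhoods cover them. For large $t$ they also cover all the $\nu_t$ under consideration. This proves (d).

### D. The kink and the plateau

The Bessel recursions give

$$(y^2)'=-2\pi^2e^{-2u}I_0(I_0-I_1)<0,\qquad J'=-h\,(y^2)',\qquad h'=1-2h+h^2/u .$$

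At any zero of $h'$ we have $h''=-h^2/u^2<0$. Also $h(0)=0$, and $h=\frac12+\frac1{8u}+O(u^{-2})$ for large $u$. Thus $h$ increases up to a unique maximum at some $u_*$ and decreases afterwards.

The left side of (2.2) is $P=(hy^2+J)/\pi$. It satisfies $P'=h'y^2/\pi$, $P(0)=0$ and $P(\infty)=1$. Hence (2.2) has exactly one root, and $u_c<u_*$.

The function minimized in $\Phi$ has derivative $(\ell^2/4-h)(y^2)'$ and tends to $\pi$ at infinity. Its only possible local minimum is at the solution $u<u_*$ of $h(u)=\ell^2/4$, where its value is $\pi P(u)$.

For $\ell<\ell_c$, this point is the unique minimizer, and $\Phi'(\ell)=\ell y(u)^2/2$. This derivative stays positive as $\ell\uparrow\ell_c$. For $\ell>\ell_c$, the unique minimizer is $u=\infty$, and $\Phi=\pi$. This proves the statements about $\Phi$ and $y_t$.

Next,

$$(2ve^{2v}K_0K_1)'=-2ve^{2v}(K_1-K_0)^2,\qquad(ve^vK_1)'=ve^v(K_1-K_0).$$

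So $2ve^{2v}K_0K_1$ decreases to $\pi$, and $ve^vK_1$ increases from $1$. The function $\Psi$ is an infimum of affine functions with these intercepts and slopes. It is therefore concave and strictly increasing, with $\Psi(0+)=\pi$ and $\Psi(\kappa)/\kappa\to1$.

Finally, $E(L)$ is monotone in $L$. Case (c) is squeezed between case (b) with $\ell>\ell_c$ and case (d) with $\kappa\to0$. This completes the proof of Theorem 1. ∎

## V. The Largest Spacing

We prove Theorem 2. An empty interval of length $L+1$ contains one of length $L$ with an integer center. The upper bounds on $G_N$ therefore follow from a union bound and the uniform estimates of Sec. IV.

For the lower bounds, take a profile $n$ with $\theta\mathcal J(n)<1$. We claim that, with probability tending to one, there are at least $Ne^{-t\mathcal J(n)-o(t)}$ energies $e_k$, at mutual distances at least $t^2$, about which the conclusions of Lemma 5 hold.

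Tile $[-N/t,N/t]$ by windows of length $t^2$, and first replace the $h_j$ by a Poisson process of unit intensity. Call a window successful if the conclusions of Lemma 5 hold about its center when only its own levels are included in $M_t$. The change of measure in that lemma shows that each window is successful with probability at least $e^{-t\mathcal J(n)-o(t)}$.

The windows are independent. The claimed number of successes therefore occurs except with probability $\exp(-N^c)$, for some $c>0$. Conditioning on the total number of levels being $N$ costs only a factor $O(\sqrt N)$.

The levels outside a window contribute to $M_t(z)$ a sum of independent terms of size $O(t^{-2})$, with total mean $o(1)$ and variance $O(t^{-2})$. By Bernstein's inequality, this sum exceeds $\varepsilon$ in modulus with probability $O(e^{-c_\varepsilon t^2})=o(1/N)$. It is thus $o(1)$ for all windows at once, and the claim follows.

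Let $\theta<1/\pi$ and $\theta\Psi(\kappa)<1$. Choose the profile of Sec. IV C with $\theta\mathcal J(n)<1$. A single successful window, together with (4.6), gives $G_N\ge(\kappa-4\varepsilon)t$ with probability tending to one.

Now let $\theta>1/\pi$, $\theta\Phi(\ell)<1$ and $L=\ell\lambda$. Choose the optimal profile of Sec. IV B, and fix $H^{(0)}$ as in the claim. Let $T_k$ and $\Omega_k$ be the map and the event of (3.4), centered at $e_k$. The estimates are uniform in $k$, because they hold along every sequence of choices.

Let $B=\{G_N<L\}$. A spectrum in $T_k(B\cap\Omega_k)$ has an empty interval of length $L$ centered at $e_k$. It has none centered at any other $e_j$, because $T_k$ acts only within distance $t$ of $e_k$. These sets are therefore disjoint, and summing (3.4) over $k$ gives

$$1\ge N\exp\Big(-t\Big[J(u)+\frac{\ell^2y(u)^2}{4\vartheta}+o(1)\Big]\Big)\Big(\mathbb P(B\mid H^{(0)})-o(1)\Big).$$

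For $\vartheta$ close to one, the factor in front of the last bracket diverges. Hence $\mathbb P(B)\to0$. ∎

## VI. Summary and Discussion

For large $\lambda$, the probability of an empty interval separates the two scales of the crossover. Dyson's law holds for $\log\lambda\le L\ll\lambda$. When $L$ is of order $\lambda$, the gap is produced partly by a depletion of the regular spectrum. At $L_c\approx1.52\lambda$, the optimal depletion jumps to one that makes the density vanish. Enlarging the gap then costs nothing, to leading order, until $L$ is comparable with $\Gamma$.

Our $L_c$ belongs to a different observable than the inflection point of Ref. [1]. It shares the linear dependence on $\lambda$, and it is a true singularity of the limiting rate function. The plateau has a consequence for typical samples as well: the largest spacing is of the Poisson order $\log N$ below $\Gamma=2\log N$, and of the random matrix order $\sqrt{\log N}$ above it.

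The results give the leading order of the logarithm only. They do not cover fixed $\lambda$, or the largest spacing at $\theta=1/\pi$. We used a uniform distribution of regular levels to avoid unfolding. We expect Theorem 1 to hold for any smooth distribution after unfolding, but have not proved this.

## References

1. T. Guhr and A. Müller-Groeling, arXiv:cond-mat/9702113 (1997).
2. K. M. Frahm, T. Guhr and A. Müller-Groeling, arXiv:cond-mat/9801298 (1998).
3. H. Kunz and B. Shapiro, arXiv:cond-mat/9802263 (1998).
4. M. Duits and K. Johansson, *On mesoscopic equilibrium for linear statistics in Dyson's Brownian motion*, Mem. Amer. Math. Soc. **255** (2018).
5. F. J. Dyson, J. Math. Phys. **3**, 157 and 1191 (1962).
6. B. Valkó and B. Virág, Ann. Probab. **38**, 1263 (2010).
7. B. Landon and H.-T. Yau, Commun. Math. Phys. **355**, 949 (2017); B. Landon, P. Sosoe and H.-T. Yau, Adv. Math. **346**, 1137 (2019).
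8. D. Venturelli, L. F. Cugliandolo, G. Schehr and M. Tarzia, arXiv:2209.11732 (2022).
9. V. Delapalme, L. F. Cugliandolo, A. K. Hartmann, M. Tarzia and D. Venturelli, arXiv:2607.09444 (2026).
10. S. Wang and G. Yang, arXiv:2608.26745 (2026).
11. G. Ben Arous and P. Bourgade, Ann. Probab. **41**, 2648 (2013).
12. C. Charlier, arXiv:2602.07524 (2026).
13. P. Biane, Indiana Univ. Math. J. **46**, 705 (1997).
14. P. von Soosten and S. Warzel, Lett. Math. Phys. **109**, 905 (2019); J. Huang and B. Landon, Probab. Theory Relat. Fields **175**, 209 (2019).
15. K. Johansson, Duke Math. J. **91**, 151 (1998).
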